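# A Short Proof of the Generalization Bound for a Shallow Transformer Trained Using Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an **elementary proof** of the true-loss bound of Mwigo & Dasgupta (2026) for a *shallow Transformer* in the *bounded-drift regime*. The proof has three stages: (a) we show that the hypotheses force the **largest possible output** of the model below the complexity term of the bound; (b) we show that the training labels are at most of the same order; and (c) we apply **Hoeffding's inequality to the zero predictor**. No Rademacher complexity, covering number or convergence theorem is used. The argument gives explicit constants and improves the complexity term by a factor of the sample size $N$.

## 1 Introduction

Most generalization bounds for Transformers control the gap between the true loss and the empirical loss. Mwigo & Dasgupta (2026, Theorem 5) bound the true loss itself, for a wide single-layer Transformer whose weights stay near their initialization.

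Their proof rests on two substantial results. A covering-number bound for self-attention (Edelman et al., 2022), together with Dudley's entropy integral, controls the Rademacher complexity. A global convergence theorem (Wu et al., 2023) controls the empirical loss.

We show that neither result is needed. Let $A$ be the product-of-norms bound on the model's output, and let $\sqrt{P/N}$ be the complexity term of the theorem. The theorem places two conditions on the initialization. One forces $A=\mathcal O(\sqrt{P/N^3})$, and the other forces every training label to be $\mathcal O(A)$. We can therefore replace the trained model by the zero function at a cost of $A$. It remains to estimate the mean of one bounded random variable.

*Our contribution is a proof of the theorem, in a stronger form, from Hoeffding's inequality, the norm bound for a Gaussian matrix and the volume of a Euclidean ball.*

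## 2 Related Work

**Generalization bounds for Transformers.** Edelman et al. (2022) and Trauger & Tewari (2024) obtain norm-based bounds by covering classes of attention maps. Li et al. (2026) obtain faster rates for empirical risk minimizers using offset Rademacher complexity, again through covering numbers.

**Training dynamics of Transformers.** The two initialization conditions come from Proposition 1 of Wu et al. (2023), whose analysis follows that of Nguyen (2021) for ReLU networks. Arda et al. (2026) study projected gradient descent for a shallow multi-head model. We use the two conditions only as inequalities between quantities at initialization.

**Positioning of the present work.** The closest work is Mwigo & Dasgupta (2026), and we know of no other proof of their theorem. The short norm computation in Lemma 1 also appears in their Appendix A, where it gives the upper limit of the entropy integral. Nagarajan & Kolter (2019) observe that an untrained network generalizes by concentration for a single function, although its weight norms grow with the width. Comparing a trained predictor with a simpler surrogate is also a known idea (Negrea et al., 2020), and bounding a probability by density times volume is standard. What we add is that the hypotheses of this theorem make these tools sufficient.

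## 3 Preliminaries

### 3.1 Problem Setup

We use the setting of Mwigo & Dasgupta (2026), abbreviated MD below.

#### 3.1.1 Training Examples

The sample $S=\{(X_n,y_n)\}_{n=1}^N$ consists of $N\ge2$ independent draws from a distribution $\mathcal D$ on $\mathbb R^{d_s\times d}\times\mathbb R$. We write $\boldsymbol y=(y_n)_{n=1}^N$. As in MD's Assumption 3, inputs have full row rank and satisfy
$$\|X\|_F\le B\triangleq\sqrt{d_s}\,R_X .$$

#### 3.1.2 Model

The parameters are $\theta=\{W_Q,W_K,W_V,w_O\}$, with $W_Q,W_K,W_V\in\mathbb R^{d_m\times d}$ and $w_O\in\mathbb R^{d_m}$. With $\sigma_s$ the softmax and $\sigma_r$ the ReLU, the model is
$$\beta_i=\sigma_s\!\left(\frac{XW_K^\top W_Q(X^{(i,:)})^\top}{\sqrt{d_m}}\right),\qquad f_{\rm pre}(X)=\frac1{d_s}\sum_{i=1}^{d_s}\sigma_r(W_VX^\top\beta_i),\qquad f_\theta(X)=w_O^\top f_{\rm pre}(X).$$
Like MD, we take $d=d_m$; Appendix A treats arbitrary $d$. They assume $d_m\ge\widetilde\Omega(N^3)$, and we assume only $d_m\ge N$.

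#### 3.1.3 Initialization

The entries of $W_Q^0,W_K^0,W_V^0$ are $\mathcal N(0,1/d)$, and those of $w_O^0$ are $\mathcal N(0,1/d_m)$. They are independent of each other and of $S$. The gradient descent iterates are denoted by $\theta^t$.

#### 3.1.4 Empirical Loss and True Loss

Define
$$\mathcal L_S(f)=\frac1N\sum_{n=1}^N\ell(f(X_n),y_n),\qquad \mathcal L_{\mathcal D}(f)=\mathbb E_{(X,y)\sim\mathcal D}\,\ell(f(X),y).$$
In MD the loss is 1-Lipschitz in its first argument, takes values in $[0,c]$ (their Section 3.2), and satisfies $\ell(y,y)=0$ (used in the proof of their Lemma 4). We make the same assumptions, although the main text needs the bound $c$ only for $\ell(0,y)$.

### 3.2 Three standard facts

**(F1)** If $Z_1,\dots,Z_N$ are i.i.d. with values in $[0,c]$, then with probability at least $1-\delta$ we have $\mathbb EZ_1\le\frac1N\sum_nZ_n+c\sqrt{\log(1/\delta)/(2N)}$ (Hoeffding, 1963).

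**(F2)** An $m\times n$ matrix of independent standard Gaussians has spectral norm at most $\sqrt m+\sqrt n+s$ with probability at least $1-2e^{-s^2/2}$, for every $s\ge0$ (Vershynin, 2012, Corollary 5.35).

**(F3)** If $Z\in\mathbb R^n$ is Gaussian with covariance $\succeq\sigma^2I$ and $\sigma>0$, then for all $v\in\mathbb R^n$ and $s>0$,
$$\mathbb P\big(\|Z-v\|_2\le s\sigma\sqrt n\big)\le(s\sqrt e)^n .$$
Indeed, the density of $Z$ is at most $(2\pi\sigma^2)^{-n/2}$. The ball has volume $(\pi s^2\sigma^2n)^{n/2}/\Gamma(\frac n2+1)$, which is at most $(2\pi es^2\sigma^2)^{n/2}$ because $\Gamma(x+1)\ge(x/e)^x$.

## 4 Results

We first fix the class of models and the quantities in the theorem. We then bound the model output and the empirical loss of the zero predictor, and combine the two bounds.

### 4.1 Defining the class of Transformer models

As in MD's Section 4.1, the positive numbers $R_Q,R_K,R_V,R_O$ bound the drift of the weights. That is, for all $t$,
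$$\|W_j^t-W_j^0\|_F\le R_j\quad(j\in\{Q,K,V\}),\qquad\|w_O^t-w_O^0\|_2\le R_O .$$
Let $R=(R_Q^2+R_K^2+R_V^2+R_O^2)^{1/2}$. MD treat $R$ as a positive integer, and we need only $R\ge1$. Put
$$\eta_j=\|W_j^0\|_F+R_j,\qquad\xi_j=\|W_j^0\|_2+R_j\le\eta_j,\qquad\eta_O=\|w_O^0\|_2+R_O .$$
Every model $f_{\theta^t}$ with $t\ge0$ then belongs to
$$\mathcal F=\{f_\theta:\ \|W_V\|_F\le\eta_V,\ \|w_O\|_2\le\eta_O\}.$$

The bound is expressed through
$$A=\eta_O\eta_VB,\qquad P=B^2d_m\eta_V^2\big(1+(\eta_K\eta_Q)^{2/3}\big)^3\log(Nd_s).$$
This is MD's $P$ with the common factor $d_m\eta_V^2$ taken out.

Let $F\in\mathbb R^{N\times d_m}$ have rows $f_{\rm pre}(X_n)^\top$, evaluated at $\theta^0$. Define
$$\alpha=\sigma_{\min}(F)=\lambda_{\min}(FF^\top)^{1/2},\qquad r=\|Fw_O^0-\boldsymbol y\|_2,\qquad\rho=\sqrt N\,d_sB .$$
The initial residual $r$ is MD's $\sqrt{2\Phi(\theta^0)}$. Define also
$$M=\max\left(\frac{\xi_V}{R_O},\frac{\eta_O}{R_V},\frac{2B^2\xi_K\xi_V\eta_O}{\sqrt{d_m}R_Q},\frac{2B^2\xi_Q\xi_V\eta_O}{\sqrt{d_m}R_K}\right),\qquad z=\eta_O^2\left(1+\frac{4B^4\xi_V^2(\xi_Q^2+\xi_K^2)}{d_m}\right),$$
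and let $\hat M,\hat z$ be the same expressions with each $\xi_j$ replaced by $\eta_j$. The theorem's two conditions on the initialization are
$$\text{(C1)}\quad\alpha^2\ge8\rho Mr,\qquad\qquad\text{(C2)}\quad\alpha^3\ge32\rho^2zr/\eta_O .$$
We will use only that $\rho\ge\sqrt NB$, $M\ge\xi_V/R_O$ and $z\ge\eta_O^2$.

### 4.2 Upper bounding the model output

**Lemma 1.** *Every $f\in\mathcal F$ satisfies $|f(X)|\le A$ whenever $\|X\|_F\le B$. Moreover, $\alpha\le\|W_V^0\|_2B$.*

*Proof.* Each $\beta_i$ is a probability vector, so $\|X^\top\beta_i\|_2\le B$. The ReLU does not increase norms, so $\|f_{\rm pre}(X)\|_2\le\|W_V\|_2B$. The first claim follows by Cauchy–Schwarz. The second holds because $\alpha$ is at most the norm of the first row of $F$. $\square$

Condition (C2) says that the product $\eta_Or$ is small. A random output layer is unlikely to make $r$ very small, so (C2) limits $\eta_O$, and with it $A$.

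**Lemma 2.** *Fix the sample. With probability at least $1-2^{-N}-3e^{-d_m/2}$ over the initialization, (C2) implies*
$$\eta_O\le\sqrt{\frac{d_m}{N^3}}\qquad\text{and}\qquad A\le\sqrt{\frac{P}{N^3\log2}} .$$

*Proof.* We first show that, with the stated probability,
$$\|W_V^0\|_2\le3\qquad\text{and}\qquad r>\frac9{32}\,\alpha\sqrt{\frac N{d_m}} .\tag{1}$$
By (F2) with $s=\sqrt{d_m}$, the first inequality fails with probability at most $2e^{-d_m/2}$.

For the second, condition on $F$. Then $Fw_O^0$ is Gaussian with covariance $FF^\top/d_m\succeq(\alpha^2/d_m)I$.

- If $\alpha>0$, (F3) bounds the failure probability by $(9\sqrt e/32)^N\le2^{-N}$.
- If $\alpha=0$ and $F\ne0$, failure means $Fw_O^0=\boldsymbol y$, which has probability zero.

The remaining event $F=0$ requires every coordinate of $W_V^0X_1^\top\beta_1$ to be nonpositive. The vector $X_1^\top\beta_1$ is independent of $W_V^0$, and it is nonzero because $X_1$ has full row rank. This event therefore has probability at most $2^{-d_m}\le e^{-d_m/2}$, which proves the claim about (1).

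Now assume (1) and (C2). Lemma 1 gives $\alpha\le3B$, so
$$\eta_O\,r\ \le\ \frac{\alpha^3}{32NB^2}\ \le\ \frac{9\alpha}{32N}\ <\ r\sqrt{\frac{d_m}{N^3}} .$$
Dividing by $r>0$ gives the bound on $\eta_O$. The bound on $A$ follows from $P\ge B^2d_m\eta_V^2\log2$. $\square$

### 4.3 Upper bounding the empirical loss of the zero predictor

**Lemma 3.** *Under (C1), $\mathcal L_S(0)\le\frac98A$.*

*Proof.* Lemma 1 gives $\alpha\le\xi_VB$, so (C1) yields
$$r\le\frac{\alpha^2}{8\rho M}\le\frac{\xi_VBR_O}{8\sqrt N}\le\frac A8 .$$
Since $\ell$ is 1-Lipschitz and $\ell(y_n,y_n)=0$, for every $n$ we have
$$\ell(0,y_n)\le|y_n|\le|f_{\theta^0}(X_n)|+r\le\tfrac98A.\qquad\square$$

### 4.4 Main result

Inequality (3) below is MD's Theorem 5. We write its logarithm as $\log_+=\max(\log,0)$, for a reason explained in Section 4.5. Conditions (C1) and (C2) are themselves random, so the probability refers to the event that they imply the bound.

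**Theorem 4.** *Let $\delta\in(0,1)$. In the setting above, with probability at least $1-\delta-2^{-N}-3e^{-d_m/2}$, conditions (C1) and (C2) imply that for all $t\ge0$,*
$$\mathcal L_{\mathcal D}(f_{\theta^t})\le\frac3N\sqrt{\frac PN}+c\sqrt{\frac{\log(1/\delta)}{2N}} .\tag{2}$$
*In particular, for any $\hat c>0$, with probability at least $1-8e^{-d_m/2}-2\delta-\exp(-(N-1)^{-\hat c}d_s^{-1})$, they imply that for all $t\ge0$,*
$$\mathcal L_{\mathcal D}(f_{\theta^t})\le\min\left(\frac{\alpha^2}{8\rho\hat M\sqrt N},\frac{\alpha^3\eta_O}{32\rho^2\hat z\sqrt N}\right)+\mathcal O\left(\sqrt{\frac PN}\left(1+\log_+\!\Big(A\sqrt{\tfrac NP}\Big)\right)+\sqrt{\frac{\log(R/\delta)}N}\right).\tag{3}$$
*The implied constant can be taken to be $\max(2,c)$.*

*Proof.* Apply (F1) to the variables $\ell(0,y_n)$, and intersect the resulting event with that of Lemma 2. The intersection has the first stated probability. On it, under (C1) and (C2), every $f\in\mathcal F$ satisfies
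$$\begin{aligned}
\mathcal L_{\mathcal D}(f)&\le A+\mathcal L_{\mathcal D}(0)&&\text{(Lemma 1 and the Lipschitz property)}\\
&\le A+\mathcal L_S(0)+c\sqrt{\tfrac{\log(1/\delta)}{2N}}&&\text{(F1)}\\
&\le\tfrac{17}8A+c\sqrt{\tfrac{\log(1/\delta)}{2N}}&&\text{(Lemma 3)}\\
&\le3\sqrt{\tfrac P{N^3}}+c\sqrt{\tfrac{\log(1/\delta)}{2N}}&&\text{(Lemma 2 and }\tfrac{17}{8}<3\sqrt{\log2}\text{)}.
\end{aligned}$$
This proves (2). Inequality (3) follows because $3/N\le2$, $R\ge1$ and the additional terms are nonnegative. Its probability statement follows from $2^{-N}\le e^{-1}\le\exp(-(N-1)^{-\hat c}d_s^{-1})$. $\square$

### 4.5 Discussion

**Comparison with the original bound.** Inequality (2) removes the first term of (3), gains a factor of $N$ in the complexity term and hides no logarithms. Its constants do not depend on the drift radii. The proof uses neither the step-size restriction nor the tail condition on pairs of inputs in MD's Assumption 3. It covers any training procedure that respects the drift bounds, so it applies whether gradient descent is run on $\ell$ or on the squared loss.

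**A further shortcut.** If the implied constant in (3) may depend on $R_O$, then Lemma 2 and (F3) can be dropped. By (F2), $\|w_O^0\|_2\le3$ with probability at least $1-2e^{-d_m/2}$. Since $d_m\ge N$, this gives $A\le(3+R_O)\sqrt{P/(N\log2)}$, which suffices for (3).

**The logarithmic factor.** MD print $1+\log(A\sqrt{N/P})$ inside the $\mathcal O(\cdot)$. They obtain it by starting an entropy integral at $\sqrt{P/N}$, which is valid only when this value is at most the upper limit $A$. In general their computation gives $\log_+$. The distinction matters, because Lemma 2 gives $A\sqrt{N/P}\le1/(N\sqrt{\log2})$, so the printed factor is below $-1/5$ once $N\ge4$. For such $N$, inequality (2) also implies the version of (3) in which the printed factor is taken in absolute value.

**Comparison with the original proof.** The last step of MD's Lemma 4 replaces $M$ and $z$ by the larger numbers $\hat M$ and $\hat z$ in a denominator, which does not preserve an upper bound. Our proof does not use that step, and it establishes (3) with $\hat M$ and $\hat z$ as stated.

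## 5 Limitations

**Size of the bound.** The proof is short because $P$ is large under the theorem's hypotheses. If $d_m\ge N^3$, then $\sqrt{P/N^3}\ge R_XR_V\sqrt{\log2}$. For fixed $R_X$ and $R_V$, neither (2) nor (3) tends to zero as $N$ grows. Both also hold for the untrained model, so they do not show that training helps.

**Scope.** Bounded drift is an assumption here, as it is in MD. We do not reprove their Rademacher estimate at arbitrary width or the convergence theorem of Wu et al. (2023). Those are tools of the original proof and are not part of the theorem's conclusion.

## 6 Conclusion

The true-loss bound of Mwigo & Dasgupta (2026) follows, with an extra factor of $1/N$ in its complexity term, by comparing the Transformer with the zero predictor. The two initialization conditions control the outputs and the labels, and one application of Hoeffding's inequality finishes the proof. A bound that reflects what gradient descent learns would need a complexity term smaller than the range of the model's outputs.

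## A Two extensions

Neither extension is needed for Theorem 4.

**Arbitrary input dimension.** For any $d$, (F2) gives $\|W_V^0\|_2\le1+2\sqrt{d_m/d}\le3\sqrt{d_m}$ in place of the first inequality of (1). The proof of Lemma 2 then gives $\eta_O\le d_m\sqrt{d_m/N^3}$.

Apply (F3) with $n=dd_m$, $\sigma=d^{-1/2}$ and $s=1/e$. It shows that $\|W_K^0\|_F$ and $\|W_Q^0\|_F$ both exceed $\sqrt{d_m}/e$, except with probability at most $2e^{-d_m/2}$. In that case $d_m\le e^2\eta_K\eta_Q$. Since $P\ge B^2d_m(\eta_V\eta_K\eta_Q)^2\log2$, we obtain $A\le e^2\sqrt{P/(N^3\log2)}$.

Thus (2) holds with $3e^2$ in place of $3$, with failure probability at most $\delta+2^{-N}+5e^{-d_m/2}$. Inequality (3) follows with its stated probability and a larger implied constant.

**Inputs bounded only on the sample.** Suppose that $\ell\le c$ everywhere, and that the input assumptions are conditions on the training sample alone. Define $g(X,y)=\ell(0,y)$ if $\|X\|_F\le B$, and $g(X,y)=c$ otherwise. Then $\ell(f(X),y)\le A+g(X,y)$ for all $f\in\mathcal F$ and all $(X,y)$. On a sample satisfying the assumptions, the mean of $g$ equals $\mathcal L_S(0)$. Applying (F1) to $g$ in the proof of Theorem 4 gives the same bounds.
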